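# Worse Than a Coin: When Are Distances Misleading in Noisy High-Dimensional Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional noise can turn the choice between two candidate neighbors into a coin toss. Vandaele, Kang, De Bie and Saeys quantified this under a moment condition on the noise and a growth condition on the ground truth. Under their conditions, a coin toss is asymptotically also the worst that can happen. We determine how far this guarantee extends.

For every ground truth, every dimension, and all i.i.d. symmetric continuous noise, the truly closer neighbor remains closer with probability at least $\max\{1/3,\ 1/2-C\kappa\}$. Here $\kappa$ is the relative contrast of the pure noise and $C$ is an absolute constant. Both terms are optimal. The loss is of order $\kappa$ for uniform noise, and the value $1/3$ is approached by one fixed unimodal noise distribution with all moments of order below two. We also classify the noise distributions that are asymptotically never worse than a coin. They are those whose distances concentrate, together with a class of extremely heavy tails that have no finite moment of any positive order. Outside this class, distance concentration is exactly what prevents noisy comparisons from being misleading.

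## 1 Introduction

**Motivation.** Suppose that a query $x$ is closer to $y$ than to $z$, and that all three points are observed with additive noise. The observed distances may be *informative*, so that $y$ is likely to be selected. They may be *random*, so that both candidates are equally likely. They could also be *misleading*, so that $z$ is selected more often than $y$. This last case matters because a majority vote over repeated measurements then converges to the wrong answer.

When all points receive noise from the same distribution, one may expect the last case to be impossible. Indeed, with finite variance, all squared distances are inflated by the same amount on average. The formula of Vandaele et al. (2022) supports this expectation. It approximates the probability of selecting $y$ by $\Phi(\zeta)$, where $\Phi$ is the standard normal distribution function and $\zeta\ge0$. They deduce that, for bounded coordinates, this probability tends to $1/2$ when the gap between the true squared distances is $o(\sqrt d)$, and to $1$ when the gap is much larger than $\sqrt d$.

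Their formula assumes a finite fourth moment and coordinate differences of order $o(d^{1/16})$, a condition that they relax somewhat. We ask what remains when both assumptions are dropped. The answer depends on *distance concentration*, the lack of relative contrast between distances. Vandaele et al. showed that concentration need not make neighbors meaningless. We show that concentration of the noise protects comparisons from being misleading, and that it is essentially necessary for this.

**Related Work.** Distance concentration was studied by Beyer et al. (1999), Aggarwal et al. (2001), Durrant and Kabán (2009), and Biau and Mason (2015), among others. Our model and question come from Vandaele et al. (2022), which is the closest earlier work.

For Gaussian noise, Abdullah et al. (2014) gave conditions under which nearest neighbors are preserved. Kannan et al. (2026) obtained upper and lower bounds for recovering them from low-rank data. Damrich and Kobak (2026) find the same fourth-root scaling for non-metric multidimensional scaling. These works concern the boundary between informative and random neighbors. Noise levels that *differ* between points are known to bias distances (see, e.g., Vohl, 2026). We know of no earlier worst-case bound, or classification, for the bias under identically distributed noise.

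Our proofs use several known ideas. Distribution-free inequalities for a few i.i.d. variables appear in Alon and Yuster (1995) and in Bellec and Fritz (2024). The latter also combine symmetry arguments with extremal distributions spread over many scales. Our Fourier tools are those of Esseen (1968). The link between concentration of sums of squares and the normal domain of attraction is classical and goes back to Raikov. Our classification is in the spirit of the theorem of Giné et al. (1997) on Student's statistic.

**Contributions.**

- We prove a lower bound on the probability that a neighbor relation survives noise, with no moment or growth condition (Theorem 2.1).
- We characterize the noise distributions for which a small gap always leads to a coin toss (Theorem 2.2).
- We show that both terms of the lower bound are optimal, and that even an exact duplicate of the query can lose to a distant point more than half of the time (Section 3).

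## 2 Quantifying How Misleading Noise Can Be

We first treat three points (Section 2.1) and then larger data sets (Section 2.2). Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Three Points with Arbitrary Ground Truth

We use the following model.

- The ground truth consists of arbitrary points $x,y,z\in\mathbb R^d$. We write $a=x-y$ and $b=x-z$, and call $\gamma=\|b\|^2-\|a\|^2$ the *gap*.
- We observe $x+X$, $y+Y$ and $z+Z$. The $3d$ entries of $X,Y,Z$ are independent copies of a symmetric random variable $N$ without atoms. No moments are assumed.

Put $U=X-Y$ and $V=X-Z$, and define
$$
Q=\|U\|^2-\|V\|^2,\qquad L=2\langle a,U\rangle-2\langle b,V\rangle,\qquad T=Q+L.
$$
The probability that $y$ is selected is
$$
p(x,y,z)=P\big(\|a+U\|\le\|b+V\|\big)=P(T\le\gamma).
$$
We study its worst case,
$$
p_d=\inf\{p(x,y,z):\ \gamma\ge0\}.
$$
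Given all other entries, $T$ is a monic quadratic in $Y_1$, so it has no atoms. Hence $p$ is continuous, and restricting the infimum to $\gamma>0$ does not change it. Taking $y=z$ shows that $p_d\le1/2$.

We measure distance concentration of the noise by
$$
\kappa_d=\left(\mathbb E\left[\left(\frac{\|U\|^2-\|V\|^2}{\|U\|^2+\|V\|^2}\right)^2\right]\right)^{1/2}.
$$
Up to a factor of two, this is the root mean square of the usual relative contrast $\max\{\|U\|,\|V\|\}/\min\{\|U\|,\|V\|\}-1$, capped at $1$. It does not involve the ground truth.

Our first result says that this single number limits the damage that any choice of ground truth can cause.

**Theorem 2.1.** *For every noise distribution and every $d$,*
$$
p_d\ \ge\ \max\left\{\frac13,\ \frac12-C\kappa_d\right\}.
$$
*Moreover, $|P(T\le0)-1/2|\le C\kappa_d$ for all $a,b\in\mathbb R^d$.*

The first term has a short proof. Viewing $T$ as a function of the noise vectors, we have
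$$
T(X,Y,Z)+T(Y,Z,X)+T(Z,X,Y)=0. \tag{1}
$$
The three summands have the same distribution, and at least one is nonpositive. Thus $P(T\le0)\ge1/3$. This uses only that $X,Y,Z$ are exchangeable.

The second term cannot come from a normal approximation. For example, if $a$ has one very large coordinate, then $T$ has roughly the shape of $U_1$. In Appendix A we instead compare $T$ directly with $-T$.

For bounded coordinates and a finite fourth moment, Corollary 2.3.1 of Vandaele et al. states that a gap of order $o(\sqrt d)$ leads to a coin toss. The next result identifies all noise distributions for which this holds for every ground truth.

**Theorem 2.2.** *Fix the noise distribution, and let $H(u)=P(|N|>u)$. The following are equivalent.*

1. *For every sequence of ground truths in $\mathbb R^d$ with $|\gamma|=o(\sqrt d)$, we have $p(x,y,z)\to1/2$.*
2. *$p_d\to1/2$.*
3. *Either $\kappa_d\to0$, or $N$ is unbounded and $H(u^2)/H(u)\to1$ as $u\to\infty$.*

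*Furthermore, $\kappa_d\to0$ if and only if $N$ lies in the domain of attraction of the normal distribution.*

**Remark 2.3.** These results have the following consequences.

1. Finite variance suffices for statements 1 and 2, with no condition on the coordinates.
2. The second alternative in statement 3 requires tails such as $H(u)\sim1/\log\log u$. It makes $H$ slowly varying, which excludes all moments. Hence, if $\mathbb E|N|^\epsilon<\infty$ for some $\epsilon>0$, then *the noise is asymptotically never misleading if and only if its distances concentrate*. Cauchy noise, for instance, is misleading by a fixed margin in infinitely many dimensions.
3. With variance $\sigma^2$ and fourth moment $\mu_4$, we obtain $p_d\ge1/2-C\sqrt{\mu_4/(\sigma^4d)}$ (Proposition A.3).

### 2.2 Larger Data Sets

A *triplet relation* of a data set is a true statement of the form "$x$ is closer to $y$ than to $z$", for three of its points. Linearity of expectation gives the following.

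**Corollary 2.4.** *In any finite data set, the expected fraction of triplet relations that survive the noise is at least $\max\{1/3,\ 1/2-C\kappa_d\}$.*

There is no such guarantee for the cluster that contains the nearest neighbor, even with two clusters of equal size.

**Example 2.5.** Let $N$ be uniform on $[-1,1]$ and $x=0$. Take $n$ copies of $y=te_1$ and $n$ copies of the more distant point $z=(t+1)d^{-1/2}(1,\dots,1)$, each with its own noise. Subtract $t$ from all observed distances to the query, and let $t\to\infty$.

For the copies of $y$, the limits are at least $-2$. For the copies of $z$, the limits converge jointly in distribution, as $d\to\infty$, to $1+(G_j-G_0)/\sqrt3$, where $G_0,\dots,G_n$ are independent standard normals. Their minimum is below $-2$ with probability tending to $1$ as $n\to\infty$. So the observed nearest neighbor lies in the more distant cluster with probability arbitrarily close to $1$.

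## 3 Constructions of Misleading Neighbors

We now show that the bounds are optimal. The proofs are in Appendix A.5.

**The contrast term.** Most experiments of Vandaele et al. use uniform noise. For this noise, Theorem 2.1 gives the exact order of the worst case, so $C\kappa_d$ cannot be replaced by $o(\kappa_d)$.

**Theorem 3.1.** *If $N$ is uniform on $[-1,1]$, then both $\kappa_d$ and $1/2-p_d$ are of exact order $d^{-1/2}$ as $d\to\infty$.*

**The constant $1/3$.** With finite variance, $p_d\to1/2$. Just below finite variance, the worst case drops all the way to the universal bound. This happens with gap $d$, far above the threshold $\sqrt d$.

**Theorem 3.2.** *There is a noise distribution with a bounded symmetric unimodal density and $\mathbb E|N|^r<\infty$ for all $0<r<2$, for which the following holds. There are dimensions $d_k\to\infty$ and ground truths in $\mathbb R^{d_k}$ with gap $\gamma=d_k$ such that*
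$$
p(x,y,z)\longrightarrow\frac13.
$$

The idea is to let one noise entry dominate all others, while $a$ is supported on one coordinate and $b$ is large in almost all coordinates. If the dominant entry belongs to $Y$, it pushes $y$ away from $x$. If it belongs to $X$ or $Z$, its product with $b$ decides the comparison, and this product has a random sign. So $y$ is selected with probability close to $\frac13(0+\frac12+\frac12)$.

**Duplicates.** In Theorem 3.2 the coordinates are large, and the two true distances have ratio close to $1$. Neither feature is needed to fall below $1/2$. The next ground truth is the case $\alpha=\infty$ in Example 2.5 of Vandaele et al., which has the strongest signal in their hyperharmonic family.

**Theorem 3.3.** *Let $x=y=(0,\dots,0)$ and $z=(1,\dots,1)$. There is a noise distribution with a bounded symmetric density for which*
$$
\liminf_{d\to\infty}p(x,y,z)<\frac12.
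$$

**Other distances.** The analogue of Theorem 2.1 fails for the Manhattan distance.

**Example 3.4.** Let $N$ be uniform on $[-1,1]$, and let $F(s)=\mathbb E|s+U_1|-\mathbb E|U_1|$. Then $F(s)=O(s^2)$ and $F(1)>0$. Let $x=0$ and $z=(\delta,\dots,\delta)$, and let $y$ have $\lfloor\delta d/2\rfloor$ ones and zeros elsewhere. Then $\|y\|_1\le\|z\|_1/2$. By the law of large numbers,
$$
\big(\|a+U\|_1-\|b+V\|_1\big)/d\longrightarrow\delta F(1)/2-F(\delta)
$$
in probability. The limit is positive for small $\delta$, so $y$ is selected with probability tending to $0$.

## 4 Discussion and Conclusion

Identically distributed noise can systematically reverse Euclidean neighbor relations. It does so with probability at most $2/3$, and this value cannot be lowered. Its advantage over a coin is at most a constant times its own relative contrast. Among distributions with a finite moment of some order, the advantage vanishes precisely when distances concentrate.

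These are worst-case results. The distributions in Theorems 3.2 and 3.3 are built for the purpose, and we establish their effect along subsequences of dimensions. We have not optimized $C$ or the small margin in Theorem 3.3. It remains open to find the exact worst case for bounded ground truth coordinates, or for a given stable noise distribution.

## References

- A. Abdullah, A. Andoni, R. Kannan and R. Krauthgamer (2014). Spectral approaches to nearest neighbor search. *FOCS*.
- C. Aggarwal, A. Hinneburg and D. Keim (2001). On the surprising behavior of distance metrics in high dimensional space. *ICDT*.
- N. Alon and R. Yuster (1995). The 123 theorem and its extensions. *J. Combin. Theory Ser. A* 72.
- P. Bellec and T. Fritz (2024). Optimizing over iid distributions and the Beat the Average game. arXiv preprint.
- K. Beyer, J. Goldstein, R. Ramakrishnan and U. Shaft (1999). When is "nearest neighbor" meaningful? *ICDT*.
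- G. Biau and D. Mason (2015). High-dimensional $p$-norms. In *Mathematical Statistics and Limit Theorems*, Springer.
- S. Damrich and D. Kobak (2026). Stochastic non-metric MDS for noisy high-dimensional data. arXiv:2611.28985.
- R. Durrant and A. Kabán (2009). When is 'nearest neighbour' meaningful: a converse theorem and implications. *J. Complexity* 25.
- C.-G. Esseen (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.
- W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
- E. Giné, F. Götze and D. Mason (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* 25.
- R. Kannan, K. Shin and D. Woodruff (2026). SVD provably denoises nearest neighbor data. arXiv:2604.03831.
- R. Vandaele, B. Kang, T. De Bie and Y. Saeys (2022). The curse revisited: when are distances informative for the ground truth in noisy high-dimensional data? *AISTATS*. arXiv:2109.10569.
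- D. Vohl (2026). Distance-based classification of samples of unequal sensitivity can recover the signal-to-noise ratio instead of the physics. arXiv:2611.37873.

## Appendix A: Theorems and Proofs

We write "w.h.p." for "with probability tending to $1$". In Sections A.1 and A.2, $N$ is symmetric but may have atoms, since we will apply the results to truncated noise.

### A.1 Preliminaries

For a real random variable $T$ with characteristic function $\varphi$, and any $\tau>0$, the inequality of Esseen (1968) states that
$$
\sup_uP(u\le T\le u+1/\tau)\le\frac C\tau\int_0^\tau|\varphi(t)|\,dt. \tag{2}
$$
We need two standard companions.

**Lemma A.1.** *For every such $T$ and $\tau$, and every finite measure $\nu$ on $\mathbb R$,*
$$
|\mathbb E\operatorname{sign}T|\le C\int_0^\tau\frac{|\operatorname{Im}\varphi(t)|}{t}\,dt+\frac C\tau\int_0^\tau|\varphi(t)|\,dt, \tag{3}
$$
$$
\frac1\tau\int_0^\tau\exp\Big(-\int\sin^2(tu)\,d\nu(u)\Big)dt\le C\Big(\int\min\{1,\tau^2u^2\}\,d\nu(u)\Big)^{-1/2}. \tag{4}
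$$

*Proof.* Let $K$ be independent of $T$, with density proportional to $(\sin(u/4)/u)^4$. Then $\mathbb E|K|<\infty$, and the characteristic function of $K$ is real and supported in $[-1,1]$. Fourier inversion bounds $|\mathbb E\operatorname{sign}(T+K/\tau)|$ by the first term of (3). Adding $K/\tau$ changes the sign only if $|T|\le|K|/\tau$. Conditioning on $K$ and using (2) bounds the probability of this by the second term.

For (4), suppose first that at least half of the right-hand integral comes from $|u|\le1/\tau$. Then the claim follows from $\sin^2(tu)\ge t^2u^2/2$ on that range. Otherwise, restrict $\nu$ to $|u|>1/\tau$, and let $n$ be the remaining mass. By Jensen's inequality, the integrand on the left is at most $n^{-1}\int e^{-n\sin^2(tu)}d\nu(u)$. The mean of $e^{-n\sin^2}$ over any interval $[0,v]$ with $v\ge1$ is at most $C/\sqrt n$. ∎

For a single coordinate, put
$$
S=U_1+V_1,\qquad W=U_1-V_1,\qquad q=SW=U_1^2-V_1^2.
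$$
Exchanging $Y_1$ and $Z_1$ maps $(S,W)$ to $(S,-W)$, and negating all entries maps it to $(-S,-W)$. So the four pairs $(\pm S,\pm W)$ have the same distribution. With $\alpha=a-b$ and $\beta=a+b$, the variable $T$ is a sum of independent terms distributed as
$$
T_i=q+\alpha_iS+\beta_iW.
$$

Let $M_1=\max\{|X_1|,|Y_1|,|Z_1|\}$. Then
$$
|q|\le4M_1^2,\qquad P\big(|q|\ge\tfrac34M_1^2\ \big|\ M_1\big)\ge\tfrac16. \tag{5}
$$
The first claim is immediate. For the second, given the three absolute values, the range $D$ of the entries is at least $M_1$ with probability at least $1/2$. The longest of the three pairwise distances is $D$, and the shortest is at most $D/2$. These two pairs share an entry. Given the unordered triple, that entry is $X_1$ with probability at least $1/3$, and then $|q|\ge\frac34D^2$.

**Lemma A.2.** *The characteristic function $\varphi_i$ of $T_i$ satisfies*
$$
\operatorname{Im}\varphi_i(t)=-\mathbb E\big[\sin(tq)\sin(t\alpha_iS)\sin(t\beta_iW)\big],
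$$
$$
1-|\varphi_i(t)|\ge c\,\mathbb E\big[\sin^2(tq)+\sin^2(t\alpha_iS)+\sin^2(t\beta_iW)\big].
$$

*Proof.* The identity follows by averaging over $(\pm S,\pm W)$.

For the inequality, define $[\xi]=(\mathbb E|e^{\mathrm i\xi}-1|^2)^{1/2}$. This quantity is even and subadditive, and $[2\xi]^2=4\mathbb E\sin^2\xi$. Write $\varphi_i(t)=|\varphi_i(t)|e^{\mathrm i\theta}$ and
$$
\eta=[tT_i-\theta]=\sqrt{2-2|\varphi_i(t)|}.
$$
By (1), three variables distributed as $T_i$ sum to zero, so $[3\theta]\le3\eta$. The four versions of $T_i$ given by $(\pm S,\pm W)$ also sum to zero, so $[4\theta]\le4\eta$. Hence $[\theta]\le7\eta$ and $[tT_i]\le8\eta$.

Each of $2q$, $2\alpha_iS$ and $2\beta_iW$ is a sum of two of the four versions. So $[2tq]$, $[2t\alpha_iS]$ and $[2t\beta_iW]$ are all at most $16\eta$. ∎

Combining this lemma with (2) and (4) at $\tau=1$ gives, for all $a,b$ and $s\ge0$,
$$
P(|T|\le s)\le\frac{C(1+s)}{\sqrt{d\,\mathbb E\min\{1,q^2\}}}. \tag{6}
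$$

### A.2 Noise with a Finite Fourth Moment

**Proposition A.3.** *If $\mu=\mathbb EN^4/(\mathbb EN^2)^2$ is finite, then $|\mathbb E\operatorname{sign}T|\le C\sqrt{\mu/d}$ for all $a,b$.*

*Proof.* By rescaling, assume $\mathbb EN^2=1$.

*Step 1: the scale of the noise.* Choose $\lambda>0$ such that $\mathbb E[N^2;|N|\le\lambda]$ and $\mathbb E[N^2;|N|\ge\lambda]$ are both at least $1/2$. Then $1/2\le\lambda^2\le2\mu$. Put
$$
R=4\sqrt\mu/\lambda>2,\qquad\tau=\lambda^{-2}.
$$
For $\xi\in\{S,W\}$ we have
$$
\mathbb E\xi^4\le C\mu,\qquad\mathbb E[\xi^2;|\xi|\le8\lambda]\ge1/8. \tag{7}
$$
For the second bound, restrict to $M_1\le2\lambda$. The cross terms vanish by symmetry, and $P(|N|\le2\lambda)\ge1/2$. So the expectation is at least $\mathbb E[Y_1^2;M_1\le2\lambda]\ge1/8$.

Cauchy–Schwarz gives $P(|N|\ge\lambda)\ge1/(4\mu)$. Since $\mathbb E[N^2;N^2>4\mu]\le1/4$, we have $\mathbb E[N^4;N^2\le4\mu]\ge\lambda^2/4$. Also $P(N^2\le4\mu)\ge3/4$. With (5), these facts yield
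$$
\mathbb Eq^2\le48\mu,\qquad P\big(|q|\ge\tfrac34\lambda^2\big)\ge c/\mu,\qquad\mathbb E[q^2;|q|\le16\mu]\ge c\lambda^2. \tag{8}
$$

*Step 2: reduction to an integral.* Let $A(t)=d\,\mathbb E\sin^2(tq)$. By Lemma A.2, $|\varphi|\le e^{-cA}$. By (4) and the middle bound in (8), the second term of (3) is at most $C\sqrt{\mu/d}$.

For the first term, telescoping $\prod\varphi_i-\prod\overline{\varphi_i}$ gives
$$
|\operatorname{Im}\varphi|\le\sum_i|\operatorname{Im}\varphi_i|\prod_{j\ne i}|\varphi_j|.
$$
By Lemma A.2, the inequality $2|uv|\le u^2+v^2$, and Cauchy–Schwarz,
$$
|\operatorname{Im}\varphi_i(t)|\le\tfrac12\sqrt{A(t)/d}\,\Big(\sqrt{\mathbb E\sin^4(t\alpha_iS)}+\sqrt{\mathbb E\sin^4(t\beta_iW)}\Big).
$$
We bound the products by Lemma A.2, where omitting one factor costs only a constant. This gives
$$
|\operatorname{Im}\varphi|\le Cd^{-1/2}\,\omega\cdot(f_{\alpha,S}+f_{\beta,W}),\qquad\omega=\sqrt A\,e^{-cA},
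$$
where
$$
f_{w,\xi}(t)=e^{-cB(t)}\sum_i\sqrt{\mathbb E\sin^4(tw_i\xi)},\qquad B(t)=\sum_i\mathbb E\sin^2(tw_i\xi).
$$
It remains to show $\int_0^\tau\omega f\,dt/t\le C\sqrt\mu$, for $f=f_{w,\xi}$ with $w\in\mathbb R^d$ and $\xi\in\{S,W\}$.

*Step 3: one block of frequencies.* We claim that for every $s>0$,
$$
\int_{s/R}^sf(t)\,\frac{dt}t\le C\sqrt\mu. \tag{9}
$$
Call $i$ *light* if $8\lambda|w_i|s\le1$, and *heavy* otherwise.

Let $v$ be the sum of $w_i^2$ over the light indices. By (7), $B(t)\ge t^2v/16$ for $t\le s$. The light indices therefore contribute at most
$$
C\sqrt\mu\int_0^\infty t^2v\,e^{-ct^2v}\,\frac{dt}t\le C\sqrt\mu.
$$

Suppose there are $n\ge1$ heavy indices. By Cauchy–Schwarz, their part of $f$ is at most $\sqrt{nB}\,e^{-cB}\le C\sqrt n\,e^{-cB/2}$. By (7), each of them satisfies $\mathbb E\min\{1,s^2w_i^2\xi^2\}\ge1/(512\lambda^2)$. By (4), they contribute at most
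$$
C\sqrt n\,\frac Rs\int_0^se^{-cB(t)/2}\,dt\le C\sqrt n\,R\,\frac{\lambda}{\sqrt n}\le C\sqrt\mu.
$$
This proves (9).

*Step 4: summing the blocks.* By (8), $A(t)\le48d\mu t^2$ for all $t$, and $A(t)\ge cd\lambda^2t^2$ for $t\le1/(16\mu)$. For $k\in\mathbb Z$, let
$$
I_k=\Big[\frac{R^k}{\lambda\sqrt d},\frac{R^{k+1}}{\lambda\sqrt d}\Big]\cap\Big(0,\frac1{16\mu}\Big].
$$
On $I_k$ we have $\omega\le C\min\{1,R^{k+2}\}$ if $k<0$, and $\omega\le C\exp(-cR^{2k})$ if $k\ge0$. Since $R>2$, these bounds sum to at most $C$. The remaining interval $[1/(16\mu),\tau]$ has endpoint ratio $R^2$, so it consists of two blocks, on which $\omega\le C$. Applying (9) to every block finishes the proof. ∎

### A.3 Proof of Theorem 2.1

From now on, $N$ has no atoms. Let
$$
m(u)=\mathbb E\min\{1,N^2/u^2\}.
$$
This function is continuous and positive, and decreases from $1$ to $0$. For independent copies $N_1,\dots,N_k$ of $N$, Markov's inequality applied to the truncated squares gives
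$$
P\Big(\sum_{j\le k}N_j^2>u^2\Big)\le k\,m(u). \tag{10}
$$
Choose $u_d$ with $d\,m(u_d)=1/12$, so that $u_d\to\infty$. Put $h_d=d\,\mathbb E\min\{1,N^4/u_d^4\}$.

**Lemma A.4.** *We have $ch_d\le\kappa_d^2\le Ch_d$. For all $a,b$, we have $|\mathbb E\operatorname{sign}T|\le C\sqrt{h_d}$.*

*Proof.* Write $u=u_d$ and $h=h_d$. Exchanging $Y_i$ and $Z_i$ negates $U_i^2-V_i^2$ and preserves $\|U\|^2+\|V\|^2$. So the cross terms in $\kappa_d^2$ vanish, and
$$
\kappa_d^2=d\,\mathbb E\frac{q^2}{(\|U\|^2+\|V\|^2)^2}.
$$
By (10), with probability at least $3/4$, the entries outside the first coordinate have sum of squares at most $u^2$. This event is independent of the first coordinate, and on it $\|U\|^2+\|V\|^2\le8M_1^2+4u^2$. By (5),
$$
\kappa_d^2\ge cd\,\mathbb E\min\{1,M_1^4/u^4\}\ge ch.
$$

The other two claims are trivial if $h>1/24$. Otherwise, replace $N$ by $N'=N\mathbf 1_{|N|\le u}$. This changes some entry with probability at most $3dH(u)\le3h$. Moreover,
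$$
d\,\mathbb EN'^2=u^2\big(\tfrac1{12}-dH(u)\big)\ge u^2/24,\qquad d\,\mathbb EN'^4\le hu^4.
$$
So Proposition A.3 applies to $N'$ with $\mu/d\le576h$, and gives $|\mathbb E\operatorname{sign}T|\le C\sqrt h+6h$.

For the truncated noise, $\mathbb EQ^2\le48hu^4$. Also $\|U\|^2$ has mean at least $u^2/12$ and variance at most $16hu^4$. By Chebyshev's inequality, $\|U\|^2\ge u^2/24$ except with probability $Ch$. Hence $\kappa_d^2\le Ch$. ∎

As $T$ has no atoms, the lemma gives $|P(T\le0)-1/2|\le C\kappa_d$. For $\gamma\ge0$ we have $p(x,y,z)\ge P(T\le0)$. Together with (1), this proves Theorem 2.1. ∎

### A.4 Proof of Theorem 2.2

**Concentration and the normal domain of attraction.** Let $r=H/m\le1$. By Lévy's criterion (Feller, 1971, Section XVII.5), $N$ lies in the normal domain of attraction if and only if $u^2H(u)/\mathbb E[N^2;|N|\le u]\to0$. Equivalently, $r(u)\to0$.

If $h_d\to0$, then for $u\in[u_d,u_{d+1}]$ we have
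$$
r(u)\le H(u_d)/m(u_{d+1})\le24h_d\to0.
$$
Conversely, since $s^2m(s)$ is nondecreasing,
$$
h_d=\frac{4d}{u_d^4}\int_0^{u_d}s^3H(s)\,ds\le\frac1{3u_d^2}\int_0^{u_d}s\,r(s)\,ds,
$$
which tends to $0$ if $r$ does. By Lemma A.4,
$$
\kappa_d\to0\iff H(u)/m(u)\to0. \tag{11}
$$
This proves the last sentence of the theorem.

**Statement 3 implies statements 1 and 2.** By (6), it suffices to show $\mathbb E\operatorname{sign}T\to0$ for every sequence of pairs $a,b$. If $\kappa_d\to0$, this is Theorem 2.1.

Suppose instead that $H(u^2)/H(u)\to1$. Then $H$ is slowly varying, and $H(u^k)/H(u)\to1$ for each fixed $k>0$. Let $M>M'$ be the two largest absolute values among the $3d$ entries, and let $\Delta=\max\{\|a\|_\infty,\|b\|_\infty\}$. Since $H(|N|)$ is uniform on $[0,1]$, the pair $(3dH(M),3dH(M'))$ converges in distribution to the first two points of a unit-rate Poisson process. The following then hold w.h.p.

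- $M'\le M^{1/4}$, because $H(M'^4)/H(M')\to1$ in probability.
- $d\le M^{1/4}$, because $dH(d^4)\to\infty$.
- $\Delta\notin(M^{1/4},M^4)$. Otherwise $3dH(M)$ is within a factor $1+o_P(1)$ of the deterministic number $3dH(\Delta)$. This has vanishing probability, since $\log(3dH(M))$ has a continuous limit distribution.

Three cases remain. Each is an event that is invariant under sign changes of entries and under exchanging $Y$ and $Z$.

*Case $\Delta\ge M^4$.* Some entry of $Y$ or $Z$ has coefficient $\pm2\Delta$ in $L$. As $N$ has no atoms, $|L|>\Delta/d$ w.h.p. This exceeds $4dM^2\ge|Q|$. So $T$ has the sign of $L$, which is reversed by negating all entries.

*Case $\Delta\le M^{1/4}$, with the largest entry in $Y$ or $Z$.* Here $T=\pm M^2+O(M^{3/2})$, with a plus sign for $Y$ and a minus sign for $Z$. The sign is reversed by exchanging $Y$ and $Z$.

*Case $\Delta\le M^{1/4}$, with the largest entry in $X$.* Let $i$ maximize $|X_i|$. Then
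$$
T=2X_i(Z_i-Y_i+a_i-b_i)+O(M^{3/4}).
$$
The index $i$ is independent of $(Y,Z)$, so w.h.p. the bracket has absolute value at least $d^{-1/2}\ge M^{-1/8}$. The first term therefore determines the sign, and it is reversed by negating $X$.

Each case thus contributes $o(1)$ to $\mathbb E\operatorname{sign}T$.

**A family of unfavorable ground truths.** The converse, as well as Theorem 3.2, uses the following lemma.

**Lemma A.5.** *Suppose $\mathbb EN^2=\infty$. For all $t>0$ and $0\le\gamma\le\min\{t^2,t\sqrt d\}$, there is a ground truth in $\mathbb R^d$ with gap $\gamma$ such that*
$$
1-p(x,y,z)\ge\mathbb E\,\Phi\Big(\frac Q{2t\|V\|}\Big)-o(1),
$$
*where the $o(1)$ term, as $d\to\infty$, is uniform in $t$ and $\gamma$.*

*Proof.* Let $g$ be a standard normal vector independent of the noise. W.h.p. $\|g\|\ge1$, and then we set $b=tg$ and $a=(\|b\|^2-\gamma)^{1/2}e_1$. The event $T>\gamma$ reads
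$$
\frac{\langle g,V\rangle}{\|V\|}<\frac Q{2t\|V\|}+\frac{2\|a\|U_1-\gamma}{2t\|V\|}.
$$
The left side is standard normal and independent of the noise. The last term is at most $(\|g\||U_1|+\sqrt d)/\|V\|$ in absolute value. This tends to $0$ in probability, because $\|V\|^2/d\to\infty$. So the bound holds on average over $g$ with $\|g\|\ge1$, and hence for some such $g$. ∎

**Statement 1 or 2 implies statement 3.** Either statement implies that the infimum of $p$ over ground truths with $\gamma=0$ tends to $1/2$. Assume this, and assume $\kappa_d\not\to0$. By (11), $\limsup H/m>0$. In particular, $\mathbb EN^2=\infty$.

*Step 1: a tail inequality.* Exchanging $Y$ and $Z$ gives
$$
\mathbb E\,\Phi\Big(\frac Q{2t\|V\|}\Big)-\frac12=\mathbb E\Big[\Phi\Big(\frac Q{2t\|V\|}\Big)-\Phi\Big(\frac Q{2t\|U\|}\Big);\ Q>0\Big]. \tag{12}
$$
The integrand on the right is nonnegative. By Lemma A.5, the supremum of (12) over $t$ tends to $0$.

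Let $u$ be large and $v\ge u$. Take $d=\lfloor1/(600m(u))\rfloor$ and $t=2v^2/u$. Consider the event that one entry of $Y$ has absolute value in $(v,t]$, while the other $3d-1$ entries have Euclidean norm at most $u/10$. By (10) and $m(u/10)\le100m(u)$, its probability is at least $\frac d2(H(v)-H(t))$.

On this event, $\|V\|\le u/5$ and $0.8v\le\|U\|\le1.1t$, so $Q\ge0.6v^2$. Therefore
$$
\frac Q{2t\|V\|}\ge0.75,\qquad\frac Q{2t\|U\|}\le0.55.
$$
Inserting this in (12), we obtain a function $\epsilon(u)\to0$ such that
$$
H(v)-H(2v^2/u)\le\epsilon(u)\,m(u)\qquad\text{for all }v\ge u. \tag{13}
$$

*Step 2: iterating the inequality.* Choose $K\ge4$ and $v_0>1$ such that $m(v_0)\le KH(v_0)$, and $K\epsilon(u)<1/8$ for all $u\ge v_0$. Choose $v_j\uparrow\infty$ with $H(v_j)=2^{-j}H(v_0)$.

We show by induction that $m(v_j)\le KH(v_j)$ and $v_{j+1}>2v_j$. Given the first inequality, (13) with $u=v=v_j$ gives $H(2v_j)>\frac78H(v_j)$, and hence the second. Then
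$$
m(v_{j+1})\le H(v_j)+\tfrac14m(v_j)\le(2+K/2)H(v_{j+1})\le KH(v_{j+1}).
$$

Applying (13) with $u=v_j$, at $v$ and at $v^2/v_j$, now gives
$$
H(v)-H(v^4/v_j^3)\le2K\epsilon(v_j)H(v_j)<\tfrac14H(v_j)\qquad\text{for all }v\ge v_j. \tag{14}
$$
Taking $v=v_{j+1}$ shows $v_{j+2}>v_{j+1}^4/v_j^3$. So the numbers $\ell_j=\log(v_{j+1}/v_j)$ satisfy $\ell_{j+1}>3\ell_j$. For large $j$ it follows that $\log v_j\le\log v_0+\ell_j/2\le\ell_j$, that is, $v_j^2\le v_{j+1}$.

For such $j$ and $v\in[v_{j+1},v_{j+2}]$, we have $v^4/v_j^3\ge v^2$ and $H(v_j)\le4H(v)$. By (14),
$$
H(v)-H(v^2)\le8K\epsilon(v_j)H(v).
$$
Hence $H(v^2)/H(v)\to1$. ∎

### A.5 Proofs for Section 3

**Proof of Theorem 3.1.** Here $u_d^2=4d$, so Lemma A.4 gives $\kappa_d\le C/\sqrt d$. By Theorem 2.1, it remains to show $1/2-p_d\ge c/\sqrt d$ for large $d$.

Let $n=d-1$ and fix $t>0$. Take $a=(t\sqrt n,0,\dots,0)$ and $b=(0,t,\dots,t)$, so that $\gamma=0$. Then
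$$
T=q+2t\sqrt n\,U_1+\sum_{i=2}^d(U_i^2-V_i^2-2tV_i).
$$
By symmetry, $\mathbb E[qU_1^2]=-\mathbb E[qV_1^2]=\frac12\mathbb Eq^2$. The summands are thus i.i.d. and nonlattice, with mean $0$, variance $s^2=\mathbb Eq^2+4t^2\mathbb EV_1^2$, and third moment $-6t^2\mathbb Eq^2$. By the Edgeworth expansion (Feller, 1971, Section XVI.4, Theorem 1), their standardized sum has distribution function
$$
\Phi(w)-\frac{t^2\mathbb Eq^2}{s^3\sqrt n}(1-w^2)\Phi'(w)+o(n^{-1/2}),
$$
uniformly in $w$.

Put $\theta=2t/s$, substitute $w=-\theta U_1-q/(s\sqrt n)$, and take expectations. This gives
$$
p(x,y,z)=\frac12-\frac{\psi(\theta)}{s\sqrt n}+o(n^{-1/2}),
$$
where
$$
\psi(\theta)=\mathbb E[q\,\Phi'(\theta U_1)]+\frac{\theta^2}4\,\mathbb Eq^2\;\mathbb E[(1-\theta^2U_1^2)\Phi'(\theta U_1)].
$$
In the Taylor expansion of $\psi$, the constant and quadratic terms vanish:
$$
\psi(\theta)=\frac{\Phi'(0)\,\theta^4}8\Big(\mathbb E[qU_1^4]-3\,\mathbb Eq^2\,\mathbb EU_1^2\Big)+O(\theta^6).
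$$
With $\mu_k=\mathbb EN^k$, we have $\mathbb E[qU_1^4]=\mu_6+21\mu_4\mu_2-6\mu_2^3$, $\mathbb Eq^2=2\mu_4+6\mu_2^2$, and $\mathbb EU_1^2=2\mu_2$. The bracket equals
$$
\mu_6+9\mu_4\mu_2-42\mu_2^3=\tfrac17+\tfrac35-\tfrac{14}9<0.
$$
So $\psi(\theta)<0$ for a small fixed $t$, and $p(x,y,z)\ge1/2+c/\sqrt d$ for large $d$. As $\gamma=0$, we may exchange $y$ and $z$. This gives $p_d\le1/2-c/\sqrt d$. ∎

**Proof of Theorem 3.2.** *The noise.* Put $d_1=t_1=1$. For $k\ge2$, define
$$
t_k=k^{3^{k^2+1}}\sqrt{d_k}\;t_{k-1},\qquad A_{k,j}=t_k\,k^{-3^j}\quad(1\le j\le k^2+1),
$$
where the integer $d_k\ge k^3d_{k-1}$ is so large that $t_k\le d_k^{1/2+1/k}$. Note that $A_{k,k^2+1}=\sqrt{d_k}\,t_{k-1}$.

For $k\ge2$ and $1\le j\le k^2$, let $A$ take the value $A_{k,j}$ with probability $1/(kd_k)$. We call this *level $j$ of stage $k$*. These probabilities sum to at most $\sum_{k\ge2}k^{-2}<1$. Let $A=1$ otherwise.

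Set $N=A\xi$, with $\xi$ independent and uniform on $[-1,1]$. Its density is bounded, symmetric and unimodal. For $0<r<2$,
$$
\mathbb EA^r\le1+\sum_{k\ge2}k\,d_k^{-1+r(1/2+1/k)}<\infty.
$$
Stage $k$ contributes at least $k$ to $\mathbb EA^2$, so $\mathbb EN^2=\infty$.

*The dominant entry.* In dimension $d_k$, the following hold w.h.p.

- No entry comes from a later stage, since the expected number of such entries is at most $3\sum_{l>k}l^{-2}$.
- Between $1$ and $4k$ entries come from stage $k$, since their number is binomial with mean $3k$.
- The smallest level $j$ of stage $k$ that occurs, occurs only once. Indeed, given that no smaller level occurs, the count of a level is binomial with mean $O(1/k)$. Given that this count is positive, it exceeds $1$ with probability $O(1/k)$.
- The entry at this level has $|\xi|\ge k^{-1/4}$.

Let $M\in[k^{-1/4}A_{k,j},A_{k,j}]$ be the absolute value of this entry. The Euclidean norm of all other entries is at most
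$$
\big(4kA_{k,j+1}^2+3d_kt_{k-1}^2\big)^{1/2}\le3\sqrt k\,A_{k,j+1}.
$$
This is $o(M)$, because $A_{k,j+1}\le k^{-6}A_{k,j}$. The dominant entry is equally likely to lie in $X$, $Y$ or $Z$.

If it lies in $Y$, then $Q\sim M^2$ and $\|V\|\le5\sqrt k\,A_{k,j+1}$. Therefore
$$
\frac Q{2t_k\|V\|}\ge\frac{c\,A_{k,j}^2}{k\,t_kA_{k,j+1}}=c\,k^{3^j-1}\ge ck^2.
$$
If it lies in $X$ or $Z$, then $\|V\|\sim M$ and $|Q|\le2M^2$. Therefore
$$
\frac{|Q|}{2t_k\|V\|}\le\frac{CA_{k,1}}{t_k}=Ck^{-3}.
$$
It follows that
$$
\mathbb E\,\Phi\Big(\frac Q{2t_k\|V\|}\Big)\longrightarrow\frac13\cdot1+\frac23\cdot\frac12=\frac23.
$$
Since $t_k\ge\sqrt{d_k}$, Lemma A.5 applies with $\gamma=d_k$ and gives $p(x,y,z)\le1/3+o(1)$. Theorem 2.1 gives the matching lower bound. ∎

**Proof of Theorem 3.3.** *The noise.* Fix a small $\epsilon>0$. Put $M_0'=1$, and for $k\ge1$ define
$$
d_k=\lceil6/\epsilon\rceil(k!)^3,\quad B_k=d_kM'_{k-1},\quad M_k=(d_kB_k)^2,\quad M'_k=\sqrt{2M_k^2+2M_k}.
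$$
Let $A$ take the values $B_k$, $M_k$, $M_k'$ with probabilities $k/d_k$, $\epsilon/d_k$, $\epsilon^2/d_k$. These probabilities sum to at most $\epsilon$. Let $A=0$ otherwise. Set $N=\rho A+\xi$, where $\rho$ is a uniform sign, $\xi$ is uniform on $[-0.01,0.01]$, and $\rho,A,\xi$ are independent.

We work in dimension $d_k$ and study the sign of
$$
D=T-\gamma=\sum_i\big[(X_i-Y_i)^2-(X_i-Z_i-1)^2\big].
$$

*Expansion of $D$.* Call an entry a *spike* of weight $1$ if $A=M_k$, and of weight $2$ if $A=M_k'$. The numbers of spikes of each weight in $X$, $Y$ and $Z$ converge to independent Poisson variables, with means $\epsilon$ and $\epsilon^2$. W.h.p. no entry has $A>M_k'$, and no coordinate has two spikes. The two other entries in the coordinate of a spike are asymptotically independent copies of $N$.

Coordinates without a spike contribute $O(d_kB_k^2)=o(M_k)$ in total. Up to $O_P(1)$, a spike $\rho A+\xi$ in coordinate $i$ contributes
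$$
\begin{cases}
A^2+2\rho A(\xi-X_i)&\text{if it lies in }Y,\\
-A^2-2\rho A(1+\xi-X_i)&\text{if it lies in }Z,\\
2\rho A(1+Z_i-Y_i)&\text{if it lies in }X.
\end{cases}
$$
Let $w_Y,w_Z$ be the total weights in $Y$ and $Z$, and $n_Y,n_Z$ their numbers of spikes of weight $2$. Then
$$
D=(w_Y-w_Z)M_k^2+2M_k\big(n_Y-n_Z+\Lambda+o_P(1)\big),
$$
where $\Lambda$ is the sum of the terms containing a sign $\rho$, divided by $2M_k$. Given spike counts that are not all zero, $\Lambda$ has a symmetric limit distribution without atoms.

*Events without bias.* Each of the following contributes $o(1)$ to $\mathbb E\operatorname{sign}D$.

- There are no spikes. There are $O_P(k)$ entries with $A=B_k$, w.h.p. in distinct coordinates, and all other entries are $O(M'_{k-1})$. So $D/B_k^2$ equals, up to $o_P(1)$, the number of such entries in $Y$ minus the number in $Z$. This difference is symmetric and w.h.p. nonzero.
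- $w_Y\ne w_Z$. W.h.p. the sign is that of $w_Y-w_Z$, which is symmetric.
- There is a spike, $w_Y=w_Z$, and $n_Y=n_Z$. W.h.p. the sign is that of $\Lambda$.

*The remaining event.* Here $w_Y=w_Z\ge2$ and $n_Y\ne n_Z$. The total weight of all spikes exceeds $4$ with limiting probability $O(\epsilon^5)$. Otherwise one of two events occurs:

- $E_1$: the only spikes are one of weight $2$ in $Y$ and two of weight $1$ in $Z$.
- $E_2$: the same, with $Y$ and $Z$ exchanged.

Each has limiting probability $\epsilon^4/2+O(\epsilon^5)$. Given either event, with probability $1-O(\epsilon)$ all other entries in the three spike coordinates have $A=0$. Then, up to an error of at most $0.07+o_P(1)$,
$$
\frac D{2M_k}=1\pm1\pm1\ \text{ on }E_1,\qquad\frac D{2M_k}=-1\pm\sqrt2\ \text{ on }E_2,
$$
with independent uniform signs. So $D>0$ with probability $3/4+O(\epsilon)+o(1)$ given $E_1$, and with probability $1/2+O(\epsilon)+o(1)$ given $E_2$. Along the dimensions $d_k$, we conclude that
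$$
p(x,y,z)=\frac12-\frac{\epsilon^4}8+O(\epsilon^5)+o(1).
$$
Choosing $\epsilon$ small enough proves the theorem. ∎
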